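\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
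\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Higher moduli of conically averaged matrices and Horn's problem for their products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Luo, Song and Wang computed the modulus of a conically averaged matrix $A$ from the smallest eigenvalue of the symmetric part of $(\Id-A)^{-1}$. The other eigenvalues define higher moduli, which are related to the modulus as singular values are to the norm. We ask which lists of moduli $A$, $B$ and $BA$ can have. After the substitution $k\mapsto k/(1-k)$, this multiplicative problem is governed by Horn's inequalities for \emph{sums} of Hermitian matrices. For any number of strictly averaged complex matrices without nonzero fixed points, the lists that occur are exactly the strict solutions of these inequalities. In the conical case two opposite Horn systems appear, whose sizes are fixed by an inertia law. For real averaged matrices, the resulting upper bounds remain sharp for all moduli but the last, and there is a parity obstruction to including the last one. As an application, the moduli of a product of two projections give all principal angles.
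\end{abstract}

\section{Introduction}

In all that follows,
$$\FF\text{ is }\RR\text{ or }\CC,\text{ and }\FF^n\text{ carries the standard inner product }\scal{\cdot}{\cdot},$$
which is linear in the first variable. For $A\in M_n(\FF)$ we put $A_S:=(A+A^*)/2$ and $\Fix A:=\ker(\Id-A)$. We use the following notions from \cite{BDP,BBM,BMW,LSW}.

\begin{definition}
Let $A\in M_n(\FF)$ and $k\geq0$. Then $A$ is conically $k$-averaged if $A=(1-k)\Id+kN$ with $\|N\|\le1$. The infimum of such $k$ is the modulus $k(A)$. We call $A$ conically averaged if $k(A)<+\infty$, and strictly averaged if $k(A)<1$.
\end{definition}

These classes are useful in splitting algorithms because of their behaviour under composition. Write
$$\widehat t:=\frac{t}{1-t}\qquad(t\neq1).$$
Ogura and Yamada \cite{OY} (see also \cite{CY}) proved for strictly averaged mappings that
\begin{equation}\label{e:OY}
\widehat{k(BA)}\le\widehat{k(A)}+\widehat{k(B)}.
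\end{equation}
Huang, Ryu and Yin \cite{HRY} showed that this bound is tight. Bartz, Dao and Phan \cite{BDP} extended the resulting estimate of $k(BA)$ to conically averaged mappings with $k(A)k(B)<1$. Bauschke, Bendit and Moursi \cite{BBM} found the exact modulus of a product of two linear projections in terms of the Friedrichs angle; see also \cite{SW}.

Recently, Luo, Song and Wang \cite[Theorem 4.6]{LSW} showed that a conically averaged matrix with $\Fix A=\{0\}$ satisfies
\begin{equation}\label{e:LSW}
k(A)=\frac1{2\lambda_{\min}\big(((\Id-A)^{-1})_S\big)}.
\end{equation}
This formula uses one eigenvalue out of $n$. We shall see that the others compute the following analogues of singular values.

\begin{definition}[higher moduli]
Let $A\in M_n(\FF)$ be conically averaged. Its moduli are
$$k_j(A):=\inf\{k(A+F)\mid F\in M_n(\FF),\ \rank F<j\}\qquad(1\le j\le n).$$
Thus $k(A)=k_1(A)\ge\dots\ge k_n(A)\ge0$.
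\end{definition}

\emph{Our aim is to find the lists of moduli that $A$, $B$ and $BA$ can have. We collect the moduli of $A$ in a Hermitian matrix $L(A)$ and prove a law for the inertia of $L(A)+L(B)-L(BA)$. Over $\CC$, this law is the only constraint in the nondegenerate case, and we describe all degenerate cases for two strictly averaged factors. This leads to an answer in terms of Horn's inequalities (Theorems~\ref{t:horn} and \ref{t:hornm}), with no restriction on $k(A)k(B)$. The bound \eqref{e:OY} is the first inequality of the system.}

Horn's problem \cite{Ho} on eigenvalues of sums was solved by Klyachko \cite{Kl} and by Knutson and Tao \cite{KT}. We rely on the version for semidefinite sums due to Friedland \cite{Fr} and Fulton \cite{Fu2}. Expressions like $L(A)$ occur in the operator form of Julia's lemma \cite{Fan}. The subadditivity of $L$ on strictly averaged matrices is the elementary part of our results. It is close to the variational property of parallel sums \cite{AD}, to the convexity of $M\mapsto((M^{-1})_S)^{-1}$ \cite{Ma}, and to the calculus of semimonotone operators with matrix parameters \cite{ELP}. To the best of our knowledge, the inertia law, the converse theorems and the link with Horn's problem are new.

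Section~\ref{s:aux} computes the higher moduli and introduces $L(A)$. The inertia law is proved in Section~\ref{s:inertia}, and its converses in Section~\ref{s:converse}. Section~\ref{s:horn} turns these results into inequalities for the moduli. Section~\ref{s:real} explains what changes over $\RR$, and Section~\ref{s:angles} treats products of projections.

\section{Auxiliary results}\label{s:aux}

Here we set up the Cayley transform, on which all later proofs depend.

For a Hermitian matrix $L$, we denote by $\lambda_1(L)\ge\dots\ge\lambda_n(L)$ its eigenvalues, by $n_+(L)$ and $n_-(L)$ the numbers of positive and negative ones, and by $L^\dagger$ its Moore--Penrose inverse. The symbols $\succeq$ and $\succ$ refer to the Loewner order, and $S$ is \emph{skew} if $S^*=-S$. The orthogonal projection onto a subspace $R$ is $P_R$. When convenient, operators on $R$ are extended by zero on $R^\perp$.

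\begin{fact}\label{f:OY}\emph{\cite{OY,CY}}
A product of strictly averaged matrices is strictly averaged.
\end{fact}

Put $R_A:=\ran(\Id-A)$. We say that $A$ is \emph{split} if $R_A=(\Fix A)^\perp$. Then $\Id-A$ restricts to a bijection $M_A$ of $R_A$, and we define two operators on $R_A$ by
$$Z_A:=2M_A^{-1}-\Id,\qquad H_A:=(Z_A)_S.$$

\begin{lemma}\label{l:cayley}
Let $A$ be split, let $x\in\FF^n$, and put $u:=x-Ax$. Then
\begin{equation}\label{e:cayley}
P_{R_A}x=\tfrac12(Z_A+\Id)u,\qquad P_{R_A}Ax=\tfrac12(Z_A-\Id)u,
\end{equation}
and
\begin{equation}\label{e:energy}
\|x\|^2-\|Ax\|^2=\scal{H_Au}{u}.
\end{equation}
\end{lemma}
\begin{proof}
Since $x-P_{R_A}x\in\Fix A$, we have $u=M_AP_{R_A}x$, which gives \eqref{e:cayley}. Now use $\|x\|^2-\|x-u\|^2=2\re\scal xu-\|u\|^2$.
\end{proof}

The next result contains \eqref{e:LSW} as the case $j=1$.

\begin{proposition}[formula for the higher moduli]\label{p:formula}
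A matrix $A$ is conically averaged if and only if it is split and $H_A+\Id\succ0$ on $R_A$. In that case, let $h_1\le\dots\le h_r$ be the eigenvalues of $H_A$ on $R_A$. Then
$$k_j(A)=\frac1{1+h_j}\quad(j\le r),\qquad k_j(A)=0\quad(j>r).$$
\end{proposition}
\begin{proof}
Let $k>0$, $M:=\Id-A$ and $N:=\Id-M/k$, so that $A=(1-k)\Id+kN$. With $u=Mx$ we have
$$k^2(\|x\|^2-\|Nx\|^2)=2k\re\scal xu-\|u\|^2.$$
If $\|N\|\le1$, then $M_S\succeq0$. In that case $Mx=0$ implies $M_Sx=0$, and hence $M^*x=0$. Thus $\ker M=\ker M^*$, and $A$ is split.

For split $A$, \eqref{e:cayley} gives
$$k^2(\|x\|^2-\|Nx\|^2)=\scal{(k(H_A+\Id)-\Id)u}{u},$$
and the first assertion follows. Next, some perturbation of $N$ of rank less than $j$ is nonexpansive if and only if $N$ is nonexpansive on a subspace $E$ of codimension less than $j$. For one implication take the kernel of the perturbation, and for the other replace $N$ by $NP_E$. Since $x\mapsto u$ maps onto $R_A$, such an $E$ exists exactly when $k(H_A+\Id)-\Id$ has fewer than $j$ negative eigenvalues on $R_A$. This means that $j>r$ or $k(1+h_j)\ge1$.
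\end{proof}

\begin{definition}[modulus matrix]
A matrix $A$ is regular if it is split and $H_A$ is invertible on $R_A$. Its modulus matrix is then $L(A):=H_A^{-1}P_{R_A}$. A Hermitian matrix is admissible if it has no eigenvalue in $[-1,0)$.
\end{definition}

When $\Id-A$ and $\Id-A^*A$ are invertible, \eqref{e:energy} gives
$$L(A)=(\Id-A)(\Id-A^*A)^{-1}(\Id-A^*).$$

\begin{proposition}\label{p:L}
The modulus matrix has the following properties.
\begin{enumerate}
\item A conically averaged $A$ is regular if and only if none of its moduli equals $1$. The eigenvalues of $L(A)$ are then $\widehat{k_1(A)},\dots,\widehat{k_n(A)}$.
\item A regular $A$ is conically averaged if and only if $L(A)$ is admissible. It is strictly averaged if and only if $L(A)\succeq0$.
\item Let $L$ be admissible with range $R$, let $S$ be skew on $R$, and put $Z:=L^\dagger|_R+S$. Then $A:=\Id-2(Z+\Id)^{-1}P_R$ is regular and conically averaged, with $Z_A=Z$ and $L(A)=L$.
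\end{enumerate}
\end{proposition}
\begin{proof}
Items (i) and (ii) follow from Proposition~\ref{p:formula}. In (iii), $(Z+\Id)_S\succ0$ on $R$, so $Z+\Id$ is invertible there. The rest follows from the definitions.
\end{proof}

Two computations will be used several times.

\begin{lemma}\label{l:square}
Let $L_1,L_2$ be Hermitian with $\Sigma:=L_1+L_2$ invertible. Let $\ran Y\subseteq\ran L_1\cap\ran L_2$, and put $X_1:=L_1\Sigma^{-1}+Y$ and $X_2:=\Id-X_1$. Then
$$X_1^*L_1^\dagger X_1+X_2^*L_2^\dagger X_2=\Sigma^{-1}+Y^*(L_1^\dagger+L_2^\dagger)Y.$$
\end{lemma}
\begin{proof}
Expand, using $X_2=L_2\Sigma^{-1}-Y$. The mixed terms cancel because $Y^*L_i^\dagger L_i=Y^*$.
\end{proof}

\begin{lemma}\label{l:product}
Let $A,B$ be strictly averaged. Then $\Fix BA=\Fix A\cap\Fix B$. If $\Fix A=\Fix B=\{0\}$ and $X:=(Z_A+Z_B)^{-1}(Z_B+\Id)$, then
$$Z_{BA}+\Id=(Z_A+\Id)X,\qquad H_{BA}=X^*H_AX+(\Id-X)^*H_B(\Id-X).$$
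\end{lemma}
\begin{proof}
Put $u_1:=x-Ax$ and $u_2:=Ax-BAx$. By \eqref{e:energy},
$$\|x\|^2-\|BAx\|^2=\scal{H_Au_1}{u_1}+\scal{H_Bu_2}{u_2}.$$
Both forms are positive definite, which proves the first claim. In the second case $Z_A+Z_B$ is invertible, since its Hermitian part is positive definite. By \eqref{e:cayley}, $(Z_A-\Id)u_1=2Ax=(Z_B+\Id)u_2$, that is, $u_1=X(u_1+u_2)$. Apply Lemma~\ref{l:cayley} to $A$ and to $BA$.
\end{proof}

\section{Inertia and products}\label{s:inertia}

In this section we compare the modulus matrix of a product with the sum of those of its factors. Let $m\ge2$, and suppose that $A_1,\dots,A_m\in M_n(\FF)$ and $T:=A_m\cdots A_1$ are regular. Put
\begin{equation}\label{e:notation}
\begin{gathered}
L_i:=L(A_i),\qquad L:=L(T),\qquad D:=L_1+\dots+L_m-L,\\
p:=\sum_in_+(L_i)-n_+(L),\qquad q:=\sum_in_-(L_i)-n_-(L).
\end{gathered}
\end{equation}

\begin{lemma}\label{l:defect}
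We have $p,q\ge0$. There are a space $\mathcal N$, carrying a nondegenerate Hermitian form $[\cdot,\cdot]$ with $p$ positive and $q$ negative squares, and a linear map $V:\FF^n\to\mathcal N$, such that:
\begin{enumerate}
\item $\scal{Dw}{w'}=[Vw,Vw']$ for all $w,w'\in\FF^n$.
\item If $Vw=0$ and $L_2w=tL_1w\neq0$ with $t\in\RR$, then $t=-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the external direct sum $\mathcal E:=\bigoplus_iR_{A_i}$ the nondegenerate form
$$[(u_i),(v_i)]:=\sum_i\scal{H_{A_i}u_i}{v_i}.$$
For $u\in R_T$ put $x_0:=M_T^{-1}u$, $x_i:=A_ix_{i-1}$, and $Xu:=(x_{i-1}-x_i)_i\in\mathcal E$. The components of $Xu$ add up to $u$, so $X$ is injective. Summing \eqref{e:energy} over the factors and polarizing, we get
\begin{equation}\label{e:isometry}
[Xu,Xv]=\scal{H_Tu}{v}\qquad(u,v\in R_T).
\end{equation}
Thus $\ran X$ is nondegenerate, with $n_+(L)$ positive and $n_-(L)$ negative squares. Its $[\cdot,\cdot]$-orthogonal complement $\mathcal N$ therefore has $p$ positive and $q$ negative squares.

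(i): Put $Jw:=(L_iw)_i$ and $V:=J-XL$. For $(v_i)\in\mathcal E$ we have $[Jw,(v_i)]=\scal w{\sum_iv_i}$. Hence
$$[Vw,Xu]=\scal wu-\scal{H_TLw}{u}=0\qquad(u\in R_T),$$
so $Vw\in\mathcal N$. The components of $Vw$ add up to $Dw$. Consequently $[Vw,Vw']=[Vw,Jw']=\scal{Dw}{w'}$.

(ii): Take the points $x_i$ that correspond to $u=Lw$, and put $v:=L_1w$. Since $Vw=0$, we have $x_0-x_1=v$ and $x_1-x_2=L_2w=tv$. Applying \eqref{e:energy} to $A_1$ and $A_2$ gives
$$\scal wv=2\re\scal{x_1}v+\|v\|^2,\qquad t\scal wv=2t\re\scal{x_1}v-t^2\|v\|^2.$$
As $t\ne0$ and $v\neq0$, it follows that $t=-1$.
\end{proof}

\begin{theorem}\emph{\textbf{(inertia law)}}\label{t:inertia}
With the notation \eqref{e:notation},
$$n_+(D)\le p\qquad\text{and}\qquad n_-(D)\le q.$$
In particular, if $m=2$ and $L_1,L_2,L,D$ are invertible, then
\begin{equation}\label{e:law}
n_-(L_1+L_2-L)=n_-(L_1)+n_-(L_2)-n_-(L).
\end{equation}
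\end{theorem}
\begin{proof}
The inequalities follow from Lemma~\ref{l:defect}(i). In the special case, $p+q=n=n_+(D)+n_-(D)$, so both are equalities.
\end{proof}

\begin{corollary}\label{c:additive}
Let $A_1,\dots,A_m$ be regular and let $T:=A_m\cdots A_1$.
\begin{enumerate}
\item If all $A_i$ are strictly averaged, then $L(T)\preceq\sum_iL(A_i)$.
\item If the sum $R_{A_1}+\dots+R_{A_m}$ is direct, then $T$ is regular and $L(T)=\sum_iL(A_i)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): By Fact~\ref{f:OY}, $T$ is regular and $q=0$.

(ii): With $x_0=x$ and $x_i=A_ix_{i-1}$, we have $x-Tx=\sum_i(x_{i-1}-x_i)$. Directness gives $\Fix T=\bigcap_i\Fix A_i=(\sum_iR_{A_i})^\perp$. Counting dimensions, we get $R_T=\sum_iR_{A_i}$. So $T$ is split, and the map $X$ in \eqref{e:isometry} is a bijection onto $\mathcal E$. Therefore $H_T$ is invertible and $p=q=0$.
\end{proof}

\section{Prescribing the modulus matrices}\label{s:converse}

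We now work over $\CC$ and construct factors whose product has a prescribed modulus matrix. By Proposition~\ref{p:L}(iii), the free parameters are the skew parts of the Cayley transforms. The idea is to decide first how the displacement $x-BAx$ is to be shared between the two steps. The equation for the skew parts then becomes linear.

\begin{lemma}\label{l:realize}
Let $L_1,L_2\in M_n(\CC)$ be admissible, with ranges $R_1,R_2$ satisfying $R_1+R_2=\CC^n$, and put $R_0:=R_1\cap R_2$. Let $X_1+X_2=\Id$ with $\ran X_i\subseteq R_i$. Suppose that there is no $\mu\in\CC$ for which $X_1$ has eigenvectors in $R_0$ for both $\mu$ and $\bar\mu$. Then there are regular conically averaged matrices $A,B$ such that
$$L(A)=L_1,\quad L(B)=L_2,\quad\Fix BA=\{0\},\quad H_{BA}=X_1^*L_1^\dagger X_1+X_2^*L_2^\dagger X_2.$$
\end{lemma}
\begin{proof}
Write $P_i:=P_{R_i}$. For $S_i$ skew on $R_i$, consider the real-linear map
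$$(S_1,S_2)\mapsto P_0(S_1X_1-S_2X_2).$$
We claim that its range is $\{W\in M_n(\CC)\mid W=P_0W\}$.

Let $N=P_0N$ be orthogonal to the range for the inner product $\re\tr(N^*W)$. Then $\re\tr(S_iX_iN^*)=0$ for every skew $S_i$ on $R_i$. Since $X_iN^*=P_iX_iN^*P_i$, both $X_1N^*$ and $X_2N^*$ are Hermitian. So is their sum $N^*$, and therefore $X_1N=NX_1^*$. It follows that $E:=\ran N\subseteq R_0$ is invariant under $X_1$, and that $N|_E$ is a similarity between $X_1|_E$ and its adjoint. The spectrum of $X_1|_E$ is thus closed under conjugation. The hypothesis forces $E=\{0\}$, which proves the claim.

We may therefore choose $S_1,S_2$ so that $Z_i:=L_i^\dagger|_{R_i}+S_i$ satisfy
$$P_0(Z_1-\Id)X_1=P_0(Z_2+\Id)X_2.$$
Define $A,B$ from $Z_1,Z_2$ by Proposition~\ref{p:L}(iii). Given $u\in\CC^n$, put $u_i:=X_iu$. The vectors
$$y_1:=\tfrac12(Z_1-\Id)u_1\in R_1,\qquad y_2:=\tfrac12(Z_2+\Id)u_2\in R_2$$
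define linear functionals on $R_1$ and $R_2$ that agree on $R_0$. Hence there is $y$ with $P_1y=y_1$ and $P_2y=y_2$. For $x:=y+u_1$ we find $x-Ax=u_1$, so $Ax=y$, and also $y-By=u_2$. Thus $x-BAx=u$, and $\Id-BA$ is bijective. Finally, \eqref{e:energy} gives
$$\scal{H_{BA}u}u=\|x\|^2-\|BAx\|^2=\scal{L_1^\dagger u_1}{u_1}+\scal{L_2^\dagger u_2}{u_2}.$$
\end{proof}

\subsection{Conically averaged factors}

In the nondegenerate case, the single integer relation \eqref{e:law} is all that ties the three modulus matrices together.

\begin{theorem}\emph{\textbf{(products: characterization I)}}\label{t:conical}
Let $L_1,L_2,L\in M_n(\CC)$ be invertible and Hermitian. Suppose that $L_1,L_2$ are admissible and that $D:=L_1+L_2-L$ is invertible. Then there are conically averaged $A,B$, with $A,B,BA$ regular and
$$L(A)=L_1,\qquad L(B)=L_2,\qquad L(BA)=L,$$
if and only if \eqref{e:law} holds.
\end{theorem}
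\begin{proof}
``$\Rightarrow$'': This is Theorem~\ref{t:inertia}.

``$\Leftarrow$'': Put $H_i:=L_i^{-1}$ and $H:=L^{-1}$. On $\CC^n\times\CC^n$ consider the Hermitian form
$$Q(u_1,u_2):=\scal{H_1u_1}{u_1}+\scal{H_2u_2}{u_2}-\scal{H(u_1+u_2)}{u_1+u_2}.$$
In the matrix
$$\begin{pmatrix}H_1&0&\Id\\0&H_2&\Id\\ \Id&\Id&L\end{pmatrix},$$
the Schur complement of $L$ represents $Q$, and that of $H_1\oplus H_2$ is $-D$. Hence $Q$ is nondegenerate, and \eqref{e:law} gives
$$n_-(Q)=n_-(L_1)+n_-(L_2)+n_+(D)-n_-(L)=n.$$
So $Q=\|a\|^2-\|b\|^2$ in suitable linear coordinates $(a,b)\in\CC^n\times\CC^n$. In these coordinates the graph $\Lambda$ of any unitary matrix satisfies $\Lambda=\Lambda^{\perp_Q}$. The unitary group is Zariski dense in $M_n(\CC)$, so these graphs are Zariski dense in the Grassmannian $\mathcal G$ of $n$-dimensional subspaces of $\CC^{2n}$.

For $z=[s:t]\in\mathbb P^1(\CC)$, define two members of $\mathcal G$ by
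$$E_z:=\{(sv,tv)\mid v\in\CC^n\},$$
$$E_z':=(E_{\bar z})^{\perp_Q}=\{(u_1,u_2)\mid sH_1u_1+tH_2u_2=(s+t)H(u_1+u_2)\}.$$
Both depend algebraically on $z$. They coincide only if $s^2H_1+t^2H_2=(s+t)^2H$. This happens for at most two values of $z$, since otherwise comparing coefficients of $st$ would give $H=0$.

For $E\in\mathcal G$, the set $\Omega(E):=\{\Lambda\in\mathcal G\mid\Lambda\cap E\ne\{0\}\}$ is an irreducible hypersurface (a Schubert divisor), and it determines $E$. Consider the projective algebraic set
$$\{(z,\Lambda)\mid\Lambda\in\Omega(E_z)\cap\Omega(E_z')\}\subseteq\mathbb P^1(\CC)\times\mathcal G.$$
Its fibres over $z$ have dimension at most $n^2-2$, except for at most two of dimension $n^2-1$. Since $\dim\mathcal G=n^2$, its projection to $\mathcal G$ is a proper closed algebraic subset. Choose $\Lambda=\Lambda^{\perp_Q}$ outside this subset.

Taking $Q$-orthogonal complements shows that $\Lambda\in\Omega(E_z')$ if and only if $\Lambda\in\Omega(E_{\bar z})$. Thus $\Lambda$ never meets both $E_z$ and $E_{\bar z}$ nontrivially. The case $z=[1:-1]$ shows that
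$$\Lambda=\{(X_1u,X_2u)\mid u\in\CC^n\}\quad\text{with}\quad X_1+X_2=\Id.$$
The case $z=[\mu:1-\mu]$ shows that $\mu$ and $\bar\mu$ are never both eigenvalues of $X_1$. Since $Q$ vanishes on $\Lambda$, we have $X_1^*H_1X_1+X_2^*H_2X_2=H$. Now apply Lemma~\ref{l:realize}.
\end{proof}

\subsection{Strictly averaged factors}

For two strictly averaged factors, no invertibility assumption is needed.

\begin{theorem}\emph{\textbf{(products: characterization II)}}\label{t:averaged}
Let $L_1,L_2,L\in M_n(\CC)$ be positive semidefinite, and put $D:=L_1+L_2-L$. There are strictly averaged $A,B$ with $L(A)=L_1$, $L(B)=L_2$ and $L(BA)=L$ if and only if these three conditions hold:
\begin{enumerate}
\item $\ker L=\ker L_1\cap\ker L_2$.
\item $D\succeq0$ and $\rank D\le\rank L_1+\rank L_2-\rank L$.
\item There are no $w\in\ker D$ and $t>0$ with $L_2w=tL_1w\ne0$.
\end{enumerate}
\end{theorem}
\begin{proof}
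``$\Rightarrow$'': Lemma~\ref{l:product} gives (i), and Theorem~\ref{t:inertia} with $q=0$ gives (ii). The form in Lemma~\ref{l:defect} is now positive definite. So $Dw=0$ implies $Vw=0$, and (iii) follows.

``$\Leftarrow$'': Letting $A$ and $B$ act as the identity on $\ker L$, we may assume that $L$ and $\Sigma:=L_1+L_2$ are invertible. Use the notation of Lemma~\ref{l:realize}. The matrix
$$D':=L^{-1}-\Sigma^{-1}=L^{-1}D\Sigma^{-1}$$
is positive semidefinite, and $\rank D'\le\dim R_0$ by (ii). Equip $R_0$ with the inner product $\scal v{v'}_0:=\scal{(L_1^\dagger+L_2^\dagger)v}{v'}$. By the rank bound, there is a linear map $Y:\CC^n\to R_0$ with
$$\scal{Yu}{Yu}_0=\scal{D'u}u\qquad(u\in\CC^n).$$
We may multiply $Y$ on the left by any unitary operator of $(R_0,\scal\cdot\cdot_0)$. By polar decomposition, we can thus arrange that $Y|_{R_0}=\ii K$, where $K$ is positive semidefinite for $\scal\cdot\cdot_0$.

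Put $X_1:=L_1\Sigma^{-1}+Y$ and $X_2:=\Id-X_1$. Suppose that $X_1v=\mu v$ with $0\ne v\in R_0$. Evaluating $\scal{(L_1^\dagger X_1-L_2^\dagger X_2)v}{v}$ in two ways gives
$$\mu\scal vv_0-\scal{L_2^\dagger v}v=\ii\scal{Kv}v_0.$$
Hence $\operatorname{Im}\mu\ge0$. If $\mu$ were real, then $Yv=0$ and $0<\mu<1$. The vector $w:=\Sigma^{-1}v$ would then satisfy $Dw=0$, $L_1w=\mu v$ and $L_2w=(1-\mu)v$, contrary to (iii). So $\operatorname{Im}\mu>0$, and Lemma~\ref{l:realize} applies. By Lemma~\ref{l:square}, it yields $H_{BA}=\Sigma^{-1}+D'=L^{-1}$.
\end{proof}

\begin{example}
The matrices with $L(A)=\Id$ are those of the form $(\Id+U)/2$, where $U$ is unitary and $\Fix U=\{0\}$. For $L_1=L_2=\Id$, condition (iii) says that $D$ is invertible. So the modulus matrices of products of two such matrices fill exactly the open interval $0\prec L\prec2\Id$.
\end{example}

For longer products we use factors whose Cayley transforms have large skew parts.

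\begin{theorem}\emph{\textbf{(several factors)}}\label{t:several}
Let $m\ge2$, and let $L_1,\dots,L_m,L\in M_n(\CC)$ be positive definite with $L\prec\Sigma:=L_1+\dots+L_m$. Then there are strictly averaged $A_1,\dots,A_m$ with $L(A_j)=L_j$ for every $j$ and $L(A_m\cdots A_1)=L$.
\end{theorem}
\begin{proof}
Consider families $(B_t)_{t>0}$ of strictly averaged matrices without nonzero fixed points. Say that such a family has \emph{type} $K\succ0$ if
$$H_{B_t}\to K^{-1}\quad\text{and}\quad t^{-1}Z_{B_t}\to\ii K^{-1}\qquad(t\to+\infty).$$
Let $A_{j,t}$ be the matrix with Cayley transform $(1+\ii t)L_j^{-1}$. This family has type $L_j$. If $(B_t)$ has type $K$, then the matrix $X$ of Lemma~\ref{l:product} for the product $B_tA_{j,t}$ tends to
$$(L_j^{-1}+K^{-1})^{-1}K^{-1}=L_j(L_j+K)^{-1}.$$
By Lemmas~\ref{l:square} and \ref{l:product}, the family $(B_tA_{j,t})$ has type $L_j+K$. Consequently $B_t:=A_{m,t}\cdots A_{2,t}$ has type $K:=L_2+\dots+L_m$.

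Put $G:=L_1^{-1}+K^{-1}$. For $Y\succ0$, let $C_{t,Y}$ be the matrix with Cayley transform
$$L_1^{-1}+\ii t(G^{-1}+Y)^{-1}-(Z_{B_t}-H_{B_t}).$$
Then $L(C_{t,Y})=L_1$. For the product $B_tC_{t,Y}$, the matrix $X$ tends to
$$(G^{-1}+Y)K^{-1}=L_1\Sigma^{-1}+YK^{-1},$$
locally uniformly in $Y$. So the continuous maps $f_t(Y):=H_{B_tC_{t,Y}}$ converge locally uniformly to
$$f(Y):=\Sigma^{-1}+K^{-1}YGYK^{-1}.$$
Since $G^{1/2}YGYG^{1/2}=(G^{1/2}YG^{1/2})^2$, the map $f$ is a homeomorphism of $\{Y\succ0\}$ onto $\{H\succ\Sigma^{-1}\}$.

Let $Y_0:=f^{-1}(L^{-1})$, and take a closed ball of positive definite matrices centred at $Y_0$. For large $t$, the map $Y\mapsto Y_0+Y-f^{-1}(f_t(Y))$ is defined on this ball and sends it into itself. By Brouwer's theorem it has a fixed point $Y$, and then $f_t(Y)=L^{-1}$. Take $A_1:=C_{t,Y}$ and $A_j:=A_{j,t}$ for $j\ge2$.
\end{proof}

\section{Horn inequalities for the moduli}\label{s:horn}

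We now pass from modulus matrices to their eigenvalues.

For $I=\{i_1<\dots<i_r\}\subseteq\{1,\dots,p\}$, let $\sigma_I$ be the Schubert class of the partition $(i_r-r,\dots,i_1-1)$ in the Grassmannian of $r$-dimensional subspaces of $\CC^p$. A \emph{Horn tuple of order $p$} is a tuple $(I_1,\dots,I_s)$ of such sets, of a common size $r\in\{1,\dots,p\}$, with $\sigma_{I_1}\cdots\sigma_{I_s}\ne0$. For singletons $I_l=\{i_l\}$, this means that $\sum_l(i_l-1)\le p-1$. See \cite{Fu1} for a survey, including Horn's recursive description.

Given real lists $a^1,\dots,a^s$ of length $n\ge p$, arrange each in decreasing order and put
$$\mathcal H_p(a^1,\dots,a^s):=\min\Big\{\sum_{l=1}^s\sum_{i\in I_l}a^l_i\ \Big|\ (I_1,\dots,I_s)\text{ is a Horn tuple of order }p\Big\}.$$
Only the $p$ largest entries of each list are involved. We set $\mathcal H_0:=+\infty$.

\begin{fact}\label{f:horn}
Let $p\geq1$.
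\begin{enumerate}
\item \emph{(see \cite{Fu1})} Let $(I_1,\dots,I_s)$ be a Horn tuple of order $p$ and size $r$, and let $F^1,\dots,F^s$ be complete flags in $\CC^p$. Then there is an $r$-dimensional subspace $W$ such that $\dim(W\cap F^l_{p+1-i})\ge r+1-j$ whenever $i$ is the $j$th smallest element of $I_l$.
\item \emph{\cite{Fr,Fu2}} Hermitian $p\times p$ matrices with spectra $a^1,\dots,a^s$ and positive semidefinite sum exist if and only if $\mathcal H_p(a^1,\dots,a^s)\ge0$.
\item \emph{\cite{Fu1}} The possible spectra of $L_1$, $L_2$ and $L_1+L_2$ are the same for real symmetric matrices as for Hermitian matrices.
\end{enumerate}
\end{fact}

If $\mathcal H_p>0$ in (ii), then the sum can be made positive definite: apply (ii) with $a^1$ lowered by a small constant. For a list $\alpha$, we write $\widehat\alpha$ for the list with entries $\widehat{\alpha_j}$, and $\nu(\alpha)$ for the number of entries of $\alpha$ greater than $1$. Here is our main result.

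\begin{theorem}\emph{\textbf{(moduli of a product: conical case)}}\label{t:horn}
Let $\alpha,\beta,\gamma$ be decreasing lists of $n$ numbers in $(0,+\infty)\setminus\{1\}$, and put $q:=\nu(\alpha)+\nu(\beta)-\nu(\gamma)$. Consider the following statements:
\begin{enumerate}
\item $0\le q\le n$, and
\begin{equation}\label{e:horn}
\mathcal H_{n-q}(\widehat\alpha,\widehat\beta,-\widehat\gamma)>0,\qquad\mathcal H_q(-\widehat\alpha,-\widehat\beta,\widehat\gamma)>0.
\end{equation}
\item There are $A,B\in M_n(\CC)$ such that $A,B,BA$ are conically averaged with moduli $\alpha,\beta,\gamma$, respectively.
\item $0\le q\le n$, and \eqref{e:horn} holds with $\ge$ in place of $>$.
\end{enumerate}
Then \emph{(i)}$\Rightarrow$\emph{(ii)}$\Rightarrow$\emph{(iii)}. If at least one of the three lists lies entirely below $1$ or entirely above $1$, then \emph{(i)} and \emph{(ii)} are equivalent.
\end{theorem}
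\begin{proof}
Put $p:=n-q$.

(i)$\Rightarrow$(ii): By Fact~\ref{f:horn}(ii), the $p$ largest entries of $\widehat\alpha,\widehat\beta,-\widehat\gamma$ are the spectra of three matrices with positive definite sum. Likewise, the remaining $q$ entries are the spectra of three matrices with negative definite sum. Form the direct sums and call them $L_1,L_2,-L$. The matrices $L_1,L_2,L$ are invertible and admissible, and $L_1+L_2-L$ is invertible with exactly $q$ negative eigenvalues. This is \eqref{e:law}. Apply Theorem~\ref{t:conical} and Proposition~\ref{p:L}.

(ii)$\Rightarrow$(iii): Use Lemma~\ref{l:defect} with $A_1=A$ and $A_2=B$. Its numbers $p,q$ agree with the present ones, so $0\le q\le n$. Suppose that $p\ge1$. The preimage under $V$ of a $p$-dimensional positive definite subspace of $\mathcal N$ has codimension at most $q$. So it contains a $p$-dimensional subspace $\mathcal P$, and
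\begin{equation}\label{e:positive}
(\forall w\in\mathcal P)\quad\scal{Dw}w\ge0,\quad\text{with equality only if }Vw=0.
\end{equation}

We now use the classical trace argument of Hersch and Zwahlen; see \cite{Fu1}. Put $(K_1,K_2,K_3):=(L_1,L_2,-L)$. Fix an orthonormal eigenbasis of each $K_l$, and let $E^l_i$ be the span of its members belonging to $\lambda_i(K_l),\dots,\lambda_n(K_l)$. Since $\dim(\mathcal P\cap E^l_i)\ge p+1-i$, there is a complete flag $F^l$ of $\mathcal P$ with $F^l_{p+1-i}\subseteq E^l_i$ for $1\le i\le p$.

Given a Horn tuple $(I_1,I_2,I_3)$ of order $p$, take $W\subseteq\mathcal P$ as in Fact~\ref{f:horn}(i). For each $l$, the subspace $W$ has an orthonormal basis $(w^l_i)_{i\in I_l}$ with $w^l_i\in E^l_i$; it is chosen starting from the largest index. We have $\scal{K_lw^l_i}{w^l_i}\le\lambda_i(K_l)$, with equality only if $w^l_i$ is an eigenvector of $K_l$. Therefore
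\begin{equation}\label{e:trace}
0\le\tr(P_WD)=\sum_l\sum_{i\in I_l}\scal{K_lw^l_i}{w^l_i}\le\sum_l\sum_{i\in I_l}\lambda_i(K_l).
\end{equation}
This proves the first inequality in (iii). The second follows in the same way with all signs reversed, using a negative definite subspace of $\mathcal N$.

(ii)$\Rightarrow$(i) under the extra assumption: Now one of $L_1,L_2,L$ is definite. Suppose that the right side of \eqref{e:trace} is zero. Then $W$ is invariant under $L_1,L_2,L$, and $V$ vanishes on $W$ by \eqref{e:positive}. In particular, $L=L_1+L_2$ on $W$. Thus some real linear combination of $L_1|_W$ and $L_2|_W$ is definite, and these two operators can be diagonalized simultaneously by congruence. As both are invertible, there are $0\ne w\in W$ and $t\in\RR$ with $L_2w=tL_1w\neq0$. Lemma~\ref{l:defect}(ii) gives $t=-1$. Then $Lw=0$, which is impossible. The second system is handled in the same way.
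\end{proof}

\begin{remark}
The extra assumption holds whenever $\alpha_1\beta_1<1$, so the description is exact in the range considered in \cite{BDP}. When each of the three lists has entries on both sides of $1$, Theorem~\ref{t:horn} leaves undecided only the triples for which one of the minima in \eqref{e:horn} is zero. Moduli equal to $0$ or $1$ are excluded here; zero moduli of two strictly averaged factors are covered, at the level of matrices, by Theorem~\ref{t:averaged}.
\end{remark}

\begin{theorem}\emph{\textbf{(moduli of a product: averaged case)}}\label{t:hornm}
Let $m\ge2$, and let $\alpha^1,\dots,\alpha^m,\gamma$ be decreasing lists of $n$ numbers in $(0,1)$. They are the moduli of some $A_1,\dots,A_m\in M_n(\CC)$ and of $A_m\cdots A_1$ if and only if
$$\mathcal H_n(\widehat{\alpha^1},\dots,\widehat{\alpha^m},-\widehat\gamma)>0.$$
\end{theorem}
\begin{proof}
``$\Leftarrow$'': Combine Fact~\ref{f:horn}(ii) with Theorem~\ref{t:several}.

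``$\Rightarrow$'': The form on $\mathcal N$ is positive definite, so \eqref{e:positive} holds with $\mathcal P=\CC^n$. We obtain \eqref{e:trace} for the matrices $L_1,\dots,L_m,-L$ and every Horn tuple of order $n$. If its right side were zero, then $V$ would vanish on a nonzero subspace invariant under $L_1$ and $L_2$. This subspace contains an eigenvector of $L_1^{-1}L_2$. The eigenvalue is positive, contrary to Lemma~\ref{l:defect}(ii).
\end{proof}

\begin{example}
For $m=2$, the Horn tuples of size one give
$$\widehat{\gamma_{i+j-1}}<\widehat{\alpha_i}+\widehat{\beta_j}\qquad(i+j-1\le n),$$
and the case $i=j=1$ is the strict form of \eqref{e:OY}. For $n=2$, the complete set of conditions is
$$\widehat{\gamma_1}<\widehat{\alpha_1}+\widehat{\beta_1},\qquad
\widehat{\gamma_2}<\min\{\widehat{\alpha_1}+\widehat{\beta_2},\ \widehat{\alpha_2}+\widehat{\beta_1}\},\qquad
\widehat{\gamma_1}+\widehat{\gamma_2}<\widehat{\alpha_1}+\widehat{\alpha_2}+\widehat{\beta_1}+\widehat{\beta_2}.$$
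\end{example}

The second system in \eqref{e:horn} bounds the modulus of a product from below. It tells us how averaged a product of expansive factors can be.

\begin{corollary}\label{c:best}
Let $\alpha,\beta$ be as in Theorem~\ref{t:horn}, and put $q:=\nu(\alpha)+\nu(\beta)$. Let $a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$ be the entries of $\widehat\alpha$ and $\widehat\beta$. There are $A,B\in M_n(\CC)$ with moduli $\alpha,\beta$ such that $BA$ is strictly averaged and $\Fix BA=\{0\}$ if and only if $q\le n$. Over all such pairs,
$$\inf\widehat{k(BA)}=\tau_0:=\max\big(\{0\}\cup\{a_i+b_{q+1-i}\mid1\le i\le q\}\big).$$
\end{corollary}
\begin{proof}
Theorem~\ref{t:horn}(iii) gives $q\le n$, and the Horn tuples $(\{i\},\{q+1-i\},\{1\})$ of order $q$ give $\widehat{k(BA)}\ge\tau_0$. Conversely, let $q\le n$ and $\tau>\tau_0$. Note that $a_j,b_j>0$ for $j>q$. So for small $\varepsilon\in(0,\tau)$, Theorem~\ref{t:conical} applies to
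$$L_1=\diag(a_1,\dots,a_n),\quad L_2=\diag(b_q,\dots,b_1,b_{q+1},\dots,b_n),\quad L=\tau\Id_q\oplus\,\varepsilon\Id_{n-q}.$$
It gives $\widehat{k(BA)}\le\tau$.
\end{proof}

\begin{example}
Let $\alpha=\beta=(2,3/4)$. Then $k(A)k(B)=4$, which is outside the range of the composition rule in \cite{BDP}. Here $q=2$, $(a_1,a_2)=(b_1,b_2)=(-2,3)$ and $\tau_0=1$. Among products without nonzero fixed points, the infimum of $k(BA)$ is therefore $1/2$. It is not attained, because the inequalities are strict.
\end{example}

\section{Real matrices}\label{s:real}

By Proposition~\ref{p:formula}, a real matrix has the same moduli over $\RR$ and over $\CC$. So all the necessary conditions above hold for real matrices. Conversely, a complex matrix acts on $\RR^{2n}$ with each modulus repeated twice. In a fixed dimension, however, the two fields behave differently, in contrast with Fact~\ref{f:horn}(iii).

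In this section $L_1,L_2\in M_n(\RR)$ are positive definite, and we put $H_i:=L_i^{-1}$ and $\Sigma:=L_1+L_2$. We write $L_1=CC^\top$ and $L_2=C\Delta C^\top$, with $C$ real and $\Delta$ diagonal. The diagonal entries of $\Delta$ are the eigenvalues of $L_1^{-1}L_2$.

\subsection{A parity obstruction}

\begin{theorem}\label{t:parity}
There are real strictly averaged matrices $A_t,B_t$ $(t=1,2,\dots)$ with
$$L(A_t)\to L_1,\qquad L(B_t)\to L_2,\qquad L(B_tA_t)\to L_1+L_2$$
if and only if every eigenvalue of $L_1^{-1}L_2$ has even multiplicity.
\end{theorem}
\begin{proof}
``$\Leftarrow$'': Choose an invertible real skew matrix $J$ that commutes with $\Delta$. The matrices
$$S_1:=C^{-\top}JC^{-1},\qquad S_2:=C^{-\top}J\Delta^{-1}C^{-1}$$
are skew, their sum is invertible, and $S_1L_1=S_2L_2$. Let $A_t,B_t$ have Cayley transforms $H_1+tS_1$ and $H_2+tS_2$. The matrix $X$ of Lemma~\ref{l:product} tends to $(S_1+S_2)^{-1}S_2=L_1\Sigma^{-1}$. Hence $H_{B_tA_t}\to\Sigma^{-1}$ by Lemma~\ref{l:square}.

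``$\Rightarrow$'': For large $t$, Lemma~\ref{l:product} applies to $A_t,B_t$ and gives a real matrix $X_t$. Put $G_t:=H_{A_t}+H_{B_t}$ and $\Sigma_t:=L(A_t)+L(B_t)$, and write
$$X_t=L(A_t)\Sigma_t^{-1}+Y_t=G_t^{-1}H_{B_t}+Y_t.$$
By Lemma~\ref{l:square}, $Y_t^\top G_tY_t=H_{B_tA_t}-\Sigma_t^{-1}\to0$. Thus $Y_t\to0$ and $X_t\to C(\Id+\Delta)^{-1}C^{-1}$.

Suppose that some entry of $\Delta$ has odd multiplicity. Nonreal eigenvalues of $X_t$ come in conjugate pairs. So for large $t$ there are $\mu\in\RR$ and a real unit vector $v$ with $X_tv=\mu v$. Take the inner product of $(Z_{A_t}+Z_{B_t})X_tv=(Z_{B_t}+\Id)v$ with $v$. The skew parts drop out, leaving
$$\mu\scal{G_tv}v=\scal{H_{B_t}v}v+1.$$
This says that $\scal{G_tY_tv}v=1$, which contradicts $Y_t\to0$.
\end{proof}

\subsection{All moduli but the last}

The loss found in Theorem~\ref{t:parity} can always be confined to the smallest modulus.

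\begin{theorem}\label{t:real}
For every $\varepsilon>0$ there are real strictly averaged $A,B$ with $L(A)=L_1$, $L(B)=L_2$ and
$$\lambda_j(L(BA))>\lambda_j(L_1+L_2)-\varepsilon\qquad(1\le j\le n-1).$$
\end{theorem}
\begin{proof}
Let $f_0$ be a unit eigenvector of $\Sigma$ for $\lambda_n(\Sigma)$. Choose $f$ near $f_0$ so that $C^{-1}f$ has no zero coordinate. Choose a diagonal $\Delta'$ near $\Delta$ with distinct positive entries $\delta_1,\dots,\delta_n$, and put $K:=C\Delta'C^\top$. We claim that there are real skew $S_1,S_2$ and $g\in\RR^n$ with
\begin{equation}\label{e:real}
S_1L_1-S_2K=(H_2+\Id)K-(H_1-\Id)L_1+gf^\top.
\end{equation}
Multiply by $C^\top$ on the left and by $C^{-\top}$ on the right. With $S_i':=C^\top S_iC$, the equation becomes $S_1'-S_2'\Delta'=W$, where $W$ is a fixed matrix plus $(C^\top g)(C^{-1}f)^\top$. Choose $g$ so that the diagonal of $W$ vanishes. For $i<j$, the entries $s=(S_1')_{ij}$ and $t=(S_2')_{ij}$ must satisfy
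$$s-\delta_jt=W_{ij},\qquad -s+\delta_it=W_{ji}.$$
This system is solvable because $\delta_i\ne\delta_j$, and the claim follows.

Let $A,B$ have Cayley transforms $H_1+S_1$ and $H_2+S_2$. For $w\perp f$, \eqref{e:real} gives $(Z_A-\Id)L_1w=(Z_B+\Id)Kw$. In the notation of Lemma~\ref{l:product}, this means that $X(L_1+K)w=L_1w$. Hence, on the hyperplane $(L_1+K)f^\perp$, the quadratic form of $H_{BA}$ agrees with that of
$$(L_1+K)^{-1}(L_1+KH_2K)(L_1+K)^{-1}.$$
As $f\to f_0$ and $\Delta'\to\Delta$, the hyperplane tends to $f_0^\perp$ and this matrix tends to $\Sigma^{-1}$. So the eigenvalues of the compression of $H_{BA}$ tend to $1/\lambda_1(\Sigma),\dots,1/\lambda_{n-1}(\Sigma)$. By Cauchy interlacing, the $j$th smallest eigenvalue of $H_{BA}$ is at most the $j$th smallest eigenvalue of the compression. Taking reciprocals finishes the proof.
\end{proof}

\begin{corollary}
Let $\alpha,\beta$ be decreasing lists of $n$ numbers in $(0,1)$, and consider pairs $A,B$ with these moduli.
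\begin{enumerate}
\item If the product of some complex pair has moduli $\gamma$, then some real pair satisfies $k_j(BA)>\gamma_j$ for all $j\le n-1$.
\item The supremum of $\sum_j\widehat{k_j(BA)}$ over complex pairs is $\sum_j(\widehat{\alpha_j}+\widehat{\beta_j})$. If $n$ is odd, then the supremum over real pairs is strictly smaller.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): The entries of $\gamma$ lie in $(0,1)$ by Fact~\ref{f:OY} and Lemma~\ref{l:product}. By Theorem~\ref{t:hornm} and Fact~\ref{f:horn}(ii), there are Hermitian $L_1,L_2$ with spectra $\widehat\alpha,\widehat\beta$ such that $\lambda_j(L_1+L_2)>\widehat{\gamma_j}$ for all $j$. By Fact~\ref{f:horn}(iii) they may be taken real. Apply Theorem~\ref{t:real}.

(ii): The complex value follows from Corollary~\ref{c:additive}(i) and from Theorem~\ref{t:several} with $L=(1-\varepsilon)\Sigma$. Suppose that a sequence of real pairs approaches this value. The positive semidefinite matrices $L(A_t)+L(B_t)-L(B_tA_t)$ then tend to $0$, because their traces do. Along a subsequence, $L(A_t)$ and $L(B_t)$ converge to positive definite matrices. Theorem~\ref{t:parity} now forces $n$ to be even.
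\end{proof}

\section{Angles between subspaces}\label{s:angles}

For products of relaxed projections, the equality case in Corollary~\ref{c:additive} gives all the moduli at once.

\begin{proposition}\label{p:projections}
Let $U_1,\dots,U_m$ be subspaces of $\FF^n$ for which the sum $U_1^\perp+\dots+U_m^\perp$ is direct. Let $\omega_i\in(0,+\infty)\setminus\{2\}$, and let $T$ be the product, in any order, of the $m$ matrices $(1-\omega_i)\Id+\omega_iP_{U_i}$. Then $T$ is regular and
$$L(T)=\sum_{i=1}^m\frac{\omega_i}{2-\omega_i}P_{U_i^\perp}.$$
Thus $T$ is conically averaged exactly when this sum is admissible, and its moduli do not depend on the order of the factors.
\end{proposition}
\begin{proof}
The $i$th factor has Cayley transform $(2/\omega_i-1)\Id$ on $U_i^\perp$. Apply Corollary~\ref{c:additive}(ii) and Proposition~\ref{p:L}.
\end{proof}

For hyperplanes, this is a form of the energy identity behind the Ostrowski--Reich theorem on successive overrelaxation; see \cite{Va}. For two subspaces, the assumption of directness can be dropped.

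\begin{corollary}\emph{\textbf{(principal angle formula)}}\label{c:angles}
Let $U,V$ be subspaces of $\FF^n$. Then
$$L(P_VP_U)=P_{U^\perp}+P_{V^\perp}-P_{U^\perp\cap V^\perp}.$$
Let $\theta_1\le\dots\le\theta_r$ be the principal angles between $U$ and $V$ that lie in $(0,\pi/2)$. Then exactly $r$ moduli of $P_VP_U$ exceed $1/2$, and
$$k_j(P_VP_U)=\frac{1+\cos\theta_j}{2+\cos\theta_j}\qquad(1\le j\le r).$$
\end{corollary}
\begin{proof}
Both projections leave $U+V$ and its orthogonal complement invariant. On the complement their product is $0$, and $L(0)=\Id$. On $U+V$, Proposition~\ref{p:projections} applies. This proves the first formula. By the canonical form of a pair of subspaces \cite{Ha}, its right side has the eigenvalues $1\pm\cos\theta_j$ for $1\le j\le r$, and all its other eigenvalues are $0$ or $1$. Now use Proposition~\ref{p:L}(i).
\end{proof}

The case $j=1$ is the formula of Bauschke, Bendit and Moursi \cite[Corollary 3.3]{BBM}, which is used in \cite{LSW} to compute the Friedrichs angle.

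\begin{example}
In $\RR^2$, let $U=\RR(1,0)$ and $V=\RR(1,1)$. Then $T:=P_VP_U$ is the matrix of \cite[Example 4.7]{LSW}, and
$$T=\frac12\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad H_T=\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad L(T)=\frac12\begin{pmatrix}1&-1\\-1&3\end{pmatrix}=P_{U^\perp}+P_{V^\perp}.$$
The eigenvalues of $L(T)$ are $1\pm\cos(\pi/4)$. Hence $k_1(T)=(3+\sqrt2)/7$, as found there, and $k_2(T)=(3-\sqrt2)/7$.
\end{example}

\end{document}
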